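\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Halpern Acceleration of Every Convergent\\ Frugal Splitting Method for Monotone Inclusion Problems}
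\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern acceleration of a splitting method is usually justified by writing the method as a preconditioned proximal point algorithm, which is nonexpansive in a seminorm. We show that no such representation is needed. Consider a stationary splitting method that evaluates each resolvent or cocoercive operator once per iteration and uses any finite amount of memory. If its iterates are bounded on every solvable problem in every Hilbert space, then $N$ anchored steps reduce the fixed-point residual to $\mathcal{O}(\log N/N)$. If its iterates also stay bounded under summable errors, then an inexact re-anchored scheme attains the optimal rate $\mathcal{O}(1/N)$. Both schemes use the method as a black box. The proof turns the history of an anchored trajectory into a trajectory of the original method on a larger space. The results cover the proximal alternating direction method of multipliers (ADMM) with dual step length $\tau\le(1+\sqrt5)/2$, which for $\tau>1$ need not be nonexpansive in any nonzero seminorm. For this method we further show that the classical weights $1/(k+r)$ give a nonergodic $\mathcal{O}(1/k)$ KKT residual.
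\end{abstract}

\section{Introduction}

Let $\A_1,\dots,\A_m$ be maximally monotone operators on a real Hilbert space $\HH$. We are interested in the problem
\begin{equation}\label{eq:problem}
\text{Find}\quad y\in\HH\quad\text{such that}\quad 0\in\A_1y+\dots+\A_my,
\end{equation}
and in its linearly constrained variants. A splitting method encodes \eqref{eq:problem} as a fixed-point equation $x=\T x$, where $\T$ is assembled from resolvents and forward evaluations of the individual operators. Following Ryu \cite{Ryu}, the method is called \emph{frugal} if each operator is used once per iteration.

For the proximal point algorithm (PPA) \cite{Rock,EB}, the residual $\|x^k-\T x^k\|$ decays at the rate $\mathcal{O}(1/\sqrt k)$. Halpern's iteration \cite{Halpern},
\begin{equation}\label{eq:halpern}
x^{k+1}=\beta_kx^0+(1-\beta_k)\T x^k,
\end{equation}
improves this to $\mathcal{O}(1/k)$ whenever $\T$ is nonexpansive \cite{SS,Lieder,Kim}, and this order is optimal \cite{PR}. Many splitting methods are instances of the PPA with a positive semidefinite preconditioner \cite{BCLN}, and so are nonexpansive in a seminorm. Sun et al.\ \cite{SYZZ} used this fact to accelerate a preconditioned ADMM. Yang et al.\ \cite{YLHLT} recently extended the theory to inexact resolvents, all relaxation factors in $(0,2]$, and weights $\beta_k=1/(k+r)$.

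This leaves open whether acceleration is a feature of the proximal point structure or of convergent splitting methods in general. Three issues bear on the question.

\textbf{Methods outside the proximal point framework}. The ADMM with dual step length $\tau=1.618$ \cite{FG,FPST} is widely used in conic programming, and its best iterate has an $o(1/\sqrt k)$ KKT residual \cite{CST}. However, the Lipschitz constants of the powers of its iteration map can grow exponentially, even on a scalar problem (Example~\ref{ex:admm}). The analyses in \cite{SYZZ,YLHLT} therefore do not apply to it. Anchored versions of several extragradient and reflected methods are known \cite{YR,TL,CZ}, each with its own potential function; see \cite{Chen} for an interpretation through Tikhonov regularization.

\textbf{Structure of convergent splittings}. The structure theory in \cite{Ryu,MTlift,ACGN} concerns methods with minimal memory, and the classification in \cite{ACGN} assumes averagedness. It does not supply a nonexpansive map for a general convergent method.

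\textbf{The limits of Fej\'er monotonicity}. A convergence proof typically controls the distance to a solution. For a single map, such control does not permit any rate better than $1/\sqrt k$ (Example~\ref{ex:single}). A general acceleration theorem must use the fact that the method converges on a whole class of problems.

Our contributions are the following.
\begin{itemize}
\item We prove that every consistent frugal splitting whose iterates are bounded on all solvable problems is accelerated by \eqref{eq:halpern} to the rate $\mathcal{O}(\log N/N)$. Neither a Lyapunov function nor a convergence rate is assumed. The result also holds for methods that converge only for convex minimization (Corollary~\ref{cor:main}(i)).

\item If boundedness persists under summable errors, we obtain the optimal rate $\mathcal{O}(1/N)$ by re-anchoring (Theorem~\ref{thm:opt} and Corollary~\ref{cor:main}(ii)). The constants are explicit and the evaluations may be inexact. This theorem also admits monotone Lipschitz operators, and its hypothesis follows from the usual quadratic Lyapunov proofs.

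\item For the proximal ADMM with $0<\tau\le(1+\sqrt5)/2$, we prove a residual bound of the same form as \cite[Theorem~4.2(ii)]{YLHLT}, with the same weights and tolerances (Theorem~\ref{thm:admm}). We know of no earlier $\mathcal{O}(1/k)$ KKT residual bound for a Halpern-accelerated ADMM with dual step length $\tau>1$.
\end{itemize}

The main new tool is the lifting in Lemma~\ref{lem:lift}. Sums over time shifts and exponentially weighted monotonicity inequalities are familiar in robust control \cite{ZF,MeT,LRP}. Here we use them to construct a new problem on which the original method is run. The passage from regularized problems to small residuals follows \cite{Nesterov,AZ,LOZ}.

Section~\ref{sec:pre} defines frugal methods and their stability, and Section~\ref{sec:alg} states the accelerated schemes. Section~\ref{sec:conv} contains the analysis. Section~\ref{sec:app} treats the ADMM and a reflected method, and Section~\ref{sec:con} lists what remains open.

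\section{Notation and preliminaries}\label{sec:pre}

Real matrices act on tuples of vectors of $\HH$ in the usual way. A \emph{quadratic form} of such a tuple is a real linear combination of the inner products of its entries. We write $X\lesssim Y$ if $X\le\kappa Y$ for a constant $\kappa$ that depends only on the method.

\medskip\noindent\textbf{Oracles}: We consider three types of everywhere defined maps $F$.
\begin{itemize}
\item[(R)] $F$ is firmly nonexpansive. These are the resolvents and the scaled cocoercive operators.
\item[(P)] $F$ is the proximal mapping of a closed proper convex function. Equivalently, $F$ is a $1$-Lipschitz gradient of a convex function.
\item[(M)] $F$ is monotone and $1$-Lipschitz.
\end{itemize}

\begin{definition}[Frugal method]
A \emph{frugal method} consists of real matrices $C_{ij}$ and $U_i$, together with a type for each $i=1,\dots,m$. An \emph{instance} consists of a Hilbert space $\HH$, offset vectors $o_0,\dots,o_m$, and maps $F_i:\HH^{n_i}\to\HH^{n_i}$ of the given types. It defines $\T:\HH^d\to\HH^d$ by
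\[
a_i=C_{i0}x+\sum_{1\le j<i}C_{ij}b_j+o_i,\qquad b_i=F_i(a_i),\qquad
\T x=U_0x+\sum_{i=1}^mU_ib_i+o_0 .
\]
\end{definition}

\begin{definition}[Consistent frugal splitting]
A \emph{frugal splitting} for \eqref{eq:problem} is a frugal method with all $n_i=1$, zero offsets, and oracles of type (R) or (P). For fixed $\gamma_i>0$, each oracle is either $(I+\gamma_i\A_i)^{-1}$, or $\gamma_i\A_i$ with $\A_i$ being $\gamma_i$-cocoercive. Each evaluation produces a pair $(y_i,v_i)$ with $v_i\in\A_iy_i$. The splitting is \emph{consistent} if the tuples of such pairs produced at fixed points of $\T$ are exactly those with $y_1=\dots=y_m$ and $\sum_iv_i=0$.
\end{definition}

Consistency expresses that $\T$ is a fixed-point encoding; compare \cite[Proposition~3.2]{ACGN}. The memory $d$ is unrestricted.

\medskip\noindent\textbf{Signals}: A \emph{signal} is a tuple $s=(x,b_1,\dots,b_m)$. Put
\[
\PP s=x,\qquad \LL s=U_0x+\sum_iU_ib_i,\qquad a_i(s)=C_{i0}x+\sum_{1\le j<i}C_{ij}b_j .
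\]
Given an instance, $s(x)$ denotes the signal produced in evaluating $\T x$. To oracle $i$ we attach bilinear forms $\B(s,s')$, in which $(a,b)=(a_i(s),b_i)$ and $(a',b')=(a_i(s'),b_i')$:
\[
\begin{aligned}
&\text{(R)}\quad \tfrac12\big(\ip{a-b}{b'}+\ip{a'-b'}{b}\big);\qquad
\text{(P)}\quad \ip{a-b}{b'};\\
&\text{(M)}\quad \tfrac12\big(\ip{a}{b'}+\ip{a'}{b}\big)\quad\text{and}\quad \ip{a}{a'}-\ip{b}{b'} .
\end{aligned}
\]
A set $G$ of signals is \emph{admissible} if every one of these forms satisfies
\begin{equation}\label{eq:cyc}
\sum_{j=1}^{n}\B(s_j,s_j-s_{j+1})\ge0
\qquad\text{for all cycles } s_1,\dots,s_n,\ s_{n+1}=s_1 \text{ in } G\cup\{0\}.
\end{equation}
For symmetric $\B$, the sum equals $\frac12\sum_j\B(s_j-s_{j+1},s_j-s_{j+1})$, so \eqref{eq:cyc} reduces to a condition on pairs.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] For every instance and every $\bar x$, the set $\{s(x)-s(\bar x):x\in\HH^d\}$ is admissible, and $\LL(s(x)-s(\bar x))=\T x-\T\bar x$.
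\item[(ii)] Every member $s$ of an admissible set satisfies $\|s\|\lesssim\|\PP s\|$.
\item[(iii)] If $G$ is admissible and no oracle has type \textup{(M)}, then some instance with zero offsets produces the signal $s$ at the point $\PP s$ for every $s\in G\cup\{0\}$.
\item[(iv)] If $G$ is admissible, then for each $\B$ there are $\varphi,\psi:G\to[0,\infty)$ such that $\B(s,s')\le\psi(s)+\varphi(s')$ on $G\times G$, with equality when $s=s'$.
\end{itemize}
\end{lemma}

\begin{proof}
The sum in \eqref{eq:cyc} is invariant under translation. Thus (i) follows from the defining inequalities of types (R) and (M) and from the cyclic monotonicity of subdifferentials. For (ii), the cycle $(s,0)$ gives $\|b_i\|\le\|a_i(s)\|$, and we use induction on $i$.

For (iii), the pairs $(b_i,a_i(s)-b_i)$ form a monotone set in case (R) and a cyclically monotone set in case (P). They therefore lie in the graph of a maximally monotone operator or of a subdifferential, respectively \cite[Chapters~20--22]{BC}. Take $F_i$ to be its resolvent.

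For (iv) we use Rockafellar's construction. Let $\varphi(s)$ be the supremum of $\sum_{j<n}\B(s_j,s_{j+1}-s_j)$ over all chains $0=s_0,\dots,s_n=s$ in $G\cup\{0\}$. The one-step chain and \eqref{eq:cyc} give $0\le\varphi(s)\le\B(s,s)$. Extending a chain gives $\varphi(s')\ge\varphi(s)+\B(s,s'-s)$. Set $\psi(s)=\B(s,s)-\varphi(s)$.
\end{proof}

\noindent\textbf{Runs}: A \emph{run} of length $N$ consists of signals $s^0,\dots,s^{N-1}$ and states $x^0,\dots,x^N$ with $x^k=\PP s^k$ for $k<N$. Its \emph{errors} are $e^k=x^{k+1}-\LL s^k$. It is admissible if its signals form an admissible set. In that case Lemma~\ref{lem:basic}(ii) gives, for a constant $\Lambda\ge1$ of the method,
\begin{equation}\label{eq:crude}
\|x^k\|\le\Lambda^k\Big(\|x^0\|+\sum_{j<k}\|e^j\|\Big).
\end{equation}

\begin{lemma}\label{lem:pert}
If a quadratic form is nonpositive on all error-free runs of a given length, then on any run $\omega$ of that length it is at most $\kappa\|\omega\|\sum_k\|e^k\|$. The constant $\kappa$ depends only on the form and the method.
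\end{lemma}

\begin{proof}
The error-free runs are the kernel of a real matrix. Write $\omega=\omega_0+\omega_1$, where $\omega_0$ is the orthogonal projection onto that kernel. Then $\|\omega_1\|$ is at most a constant times $\sum_k\|e^k\|$, and both parts have norm at most $\|\omega\|$. Now expand the form.
\end{proof}

\begin{definition}[Stability]
Let $K\ge1$ and $p\ge0$. A frugal method is \emph{$(K,p)$-stable} if every admissible run, over every Hilbert space, satisfies
\begin{equation}\label{eq:stab}
\|x^N\|\le K\Big(\|x^0\|+N^p\sum_{k<N}\|e^k\|\Big).
\end{equation}
\end{definition}

The relaxed resolvent to which \cite{YLHLT} reduces the preconditioned PPA is a $(1,0)$-stable method with one oracle. Note that \eqref{eq:stab} compares a trajectory with a fixed point. It does not bound the distance between two trajectories.

\section{Anchored schemes for frugal methods}\label{sec:alg}

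The first scheme is \eqref{eq:halpern} with a constant weight, chosen according to the number of steps:
\begin{equation}\label{eq:const}
x^{k+1}=\beta x^0+(1-\beta)\T x^k,\qquad 0\le k<N .
\end{equation}
The second is Algorithm~\ref{alg}. It proceeds in phases $J$, each of which is divided into stages $i$.

\begin{algorithm}[H]
\caption{Inexact re-anchored Halpern iteration}\label{alg}
\textbf{Input:} a point $x^0$, an integer $\ell\ge1$, and $\delta\ge0$. Set $x=\bar x^{-1}=x^0$.

\textbf{for} $J=0,1,2,\dots$ \textbf{do}
\begin{enumerate}
\item Set $u=x^0$.
\item For $i=0,\dots,J$, put $\mu_i=2^{i-J}$ and $\varepsilon_i=\delta\,2^{-J}(i+1)^{-2}$. Repeat $\ell(i+1)/\mu_i$ times:
\[
\text{find } y \text{ with } \|y-\T x\|\le\varepsilon_i,\qquad x\leftarrow\frac{\mu_iu+y}{1+\mu_i}.
\]
After these repetitions, set $u\leftarrow(u+x)/2$ and pass to the next $i$.
\item Output $\bar x^J=x$.
\end{enumerate}
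\textbf{end for}
\end{algorithm}

Doubling the weight while averaging the anchors is the recursive regularization of \cite{AZ,LOZ}. It is related to the dual Halpern iteration \cite{YKSR}, whose robustness to errors for nonexpansive maps is shown in \cite{Lee}. The outer loop ensures that each phase starts from a point whose residual is already small. Our proof needs this because $\T$ may be expansive.

\section{Convergence analysis}\label{sec:conv}

\subsection{Stability}

We first derive \eqref{eq:stab} from purely qualitative assumptions.

\begin{proposition}[Boundedness implies stability]\label{prop:stab}
Suppose that no oracle has type \textup{(M)}, and consider the instances that have zero offsets and a fixed point.
\begin{itemize}
\item[(i)] If, for all such instances, every sequence with $\sum_k\|x^{k+1}-\T x^k\|<\infty$ is bounded, then the method is $(K,0)$-stable for some $K$.
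\item[(ii)] If the method is a consistent frugal splitting and, for all such instances, every sequence $\{\T^kx\}$ is bounded, then the method is $(K,p)$-stable for some $K$ and $p$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Statement (i)}. Suppose not. By scaling, for each $n\ge1$ there is an admissible run with $\|x^0\|+\sum_k\|e^k\|\le2^{-n}$ whose last state has norm at least $n$. By Lemma~\ref{lem:basic}(iii), it can be continued forever with no further errors. By \eqref{eq:crude}, the direct sum of these infinite runs is well defined over the Hilbert sum of their spaces. It is admissible and unbounded, and its errors are summable. Lemma~\ref{lem:basic}(iii) realizes it by an instance with $\T0=0$, a contradiction.

\textit{Statement (ii)}. The same argument without errors yields $K_0$ such that
\begin{equation}\label{eq:exact}
\|x^N\|\le K_0\|x^0\|\qquad\text{for every error-free admissible run.}
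\end{equation}
To admit errors, we build a run that satisfies \eqref{eq:cyc} with a polynomially small margin.

Take $\HH=\R$ and $\A_i=\epsilon I$ for all $i$, with $\epsilon\ge0$ small. The iteration matrix $\T_\epsilon$ is analytic in $\epsilon$ and power bounded by \eqref{eq:exact}. Let
\[
Z=\{x: U_0x=x,\ C_{i0}x=0\text{ for all }i\}.
\]
Consistency shows that $\Fix\T_\epsilon=Z$ for $\epsilon>0$. It also shows that $\Fix\T_0=Z\oplus\R x_0$, where $x_0$ produces $y_1=\dots=y_m=1$. The eigenvalue $1$ of a power bounded matrix is semisimple. Hence the map induced on $\R^d/Z$ has the simple eigenvalue $1$ at $\epsilon=0$, and does not have the eigenvalue $1$ for $\epsilon>0$.

This simple eigenvalue continues to a real analytic branch $\nu=\nu(\epsilon)$, with eigenvectors represented by $x_\epsilon\to x_0$. For small $\epsilon>0$ we have $\nu<1$, and so $\epsilon^{n}\lesssim1-\nu\lesssim\epsilon$ for some integer $n\ge1$. The pairs $(y_i,v_i)$ depend only on the state modulo $Z$. The exact run $\{s_\circ^k\}$ from $x_\epsilon$ therefore has $y_i^k=\nu^ky_i^0$, where $y_i^0\to1$ as $\epsilon\to0$.

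Choose $\epsilon=\epsilon_0/N$ with $\epsilon_0$ small and fixed. Then $\nu^N\gtrsim1$, and the numbers $0,y_i^0,\dots,y_i^{N-1}$ have mutual distances $\gtrsim N^{-n}$. The form of oracle $i$ satisfies $\B(s_\circ^k,s_\circ^l)=\kappa_iy_i^ky_i^l$, where $\kappa_i=\gamma_i\epsilon$ for a resolvent and $\kappa_i=\gamma_i\epsilon(1-\gamma_i\epsilon)$ for a forward step. Put $p=2n+1$, and give the zero signal an index of its own. Along a cycle whose index changes $g$ times, the sum \eqref{eq:cyc} for this run is $\gtrsim gN^{-p}$.

Now take any admissible run $\{s^k\}$ of length $N$ over $\HH$. Set $\eta=\sum_k\|e^k\|$ and $M=\max_{k\le N}\|x^k\|$. Let $\{\tilde s^k\}$ be the run of the instance $\A_i=0$ on $\HH$ that starts at $0$ and has the same errors. By linearity and \eqref{eq:exact}, its states and signals have norm $\lesssim\eta$. The run $\{s^k-\tilde s^k\}$ is error-free, and its sum \eqref{eq:cyc} along a cycle with $g$ changes is $\gtrsim-g\eta(M+\eta)$. Consequently the run
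\[
(s^k-\tilde s^k)\oplus\alpha s_\circ^k\quad\text{over }\HH\oplus\R,\qquad \alpha^2=\kappa N^p\eta(M+\eta),
\]
is error-free and admissible when the constant $\kappa$ is large enough. Applying \eqref{eq:exact} to its initial segments gives
\[
M\lesssim\|x^0\|+\eta+\sqrt{N^p\eta(M+\eta)} .
\]
Young's inequality yields $M\lesssim\|x^0\|+N^p\eta$.
\end{proof}

For a concrete method, stability can usually be read off from its convergence proof. Call a quadratic form on runs \emph{valid} if it is nonnegative on all admissible runs, with or without errors.

\begin{lemma}[Lyapunov functions imply stability]\label{lem:lyap}
Let $V$ be a quadratic form on runs of length $h$, and let $\omega_k$ denote the segment of length $h$ that starts at step $k$. Suppose there are valid forms $Q$ and $Q'$ such that
\[
V(\omega_1)+Q\le V(\omega_0)\qquad\text{and}\qquad\|x^h\|^2+Q'\le V(\omega_0)
\]
on all error-free runs of length $h+1$ and $h$, respectively, whether admissible or not. Then the method is $(K,0)$-stable for some $K$.
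\end{lemma}

\begin{proof}
Take an admissible run and define $M$ and $\eta$ as above. Its segments of length $h$ or $h+1$ have norm $\lesssim M$. Apply Lemma~\ref{lem:pert} to each segment, discard $Q$ and $Q'$, and sum. This gives $\|x^{k+h}\|^2\le V(\omega_0)+\kappa M\eta$. By \eqref{eq:crude}, both $V(\omega_0)$ and $\max_{k\le h}\|x^k\|^2$ are $\lesssim(\|x^0\|+\eta)^2$. Hence $M\lesssim\|x^0\|+\eta$.
\end{proof}

\subsection{Convergence with a fixed anchor}

For the rest of this section, fix an instance of a $(K,p)$-stable method. For $\beta\in(0,1)$ write
\[
\theta=1-\beta,\qquad\mu=\beta/\theta .
\]

\begin{lemma}[Anchored fixed points]\label{lem:res}
The map $\T$ is $K$-Lipschitz. For every $u$, the equation
\begin{equation}\label{eq:zeta}
\zeta=\beta u+\theta\T\zeta,\qquad\text{equivalently}\qquad\zeta-\T\zeta=\mu(u-\zeta),
\end{equation}
has a unique solution $\zeta=\RR_\mu u$. The map $\RR_\mu$ is $K$-Lipschitz and fixes every point of $\Fix\T$.
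\end{lemma}

\begin{proof}
The first claim is \eqref{eq:stab} for the error-free run of length one with signal $s(x)-s(x')$.

Let $\zeta$ and $\zeta'$ solve \eqref{eq:zeta} for $u$ and $u'$. Let $(a,b)$ be the pair of oracle $i$ in the signal $s(\zeta)-s(\zeta')$. There is a linear map of the same type that sends $a$ to $b$. If $b=0$, take the zero map. Otherwise, for types (R) and (P), take $h\mapsto\ip{b}{h}b/\ip{b}{a}$, which is self-adjoint with spectrum in $[0,1]$. For type (M), project onto $\operatorname{span}\{a,b\}$, rotate through the angle from $a$ to $b$, and scale by $\|b\|/\|a\|\le1$. That angle is at most $\pi/2$.

These maps define a linear instance $\T'$ with $\T\zeta-\T\zeta'=\T'(\zeta-\zeta')$, and \eqref{eq:stab} gives $\|(\T')^k\|\le K$. Thus
\[
\zeta-\zeta'=\beta\sum_{k\ge0}\theta^k(\T')^k(u-u'),
\]
which proves uniqueness and the Lipschitz bound.

For existence, suppose that $I-\theta\T$ is onto, as it is for $\theta=0$. Its inverse is then $K/(1-\theta)$-Lipschitz. If $0\le\theta'-\theta\le(1-\theta)/(2K^2)$, the map $x\mapsto(I-\theta\T)^{-1}(h+(\theta'-\theta)\T x)$ is a contraction for each $h$. Hence $I-\theta'\T$ is onto. Finitely many such steps reach any value in $[0,1)$.
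\end{proof}

Measured from $\zeta$, an anchored step is a step of the method followed by multiplication by $\theta$. Multiplying the $k$th signal by $\theta^{-k}$ restores the original recursion, but in general it destroys admissibility. The next lemma shows that admissibility is preserved if each signal is replaced by its weighted history.

\begin{lemma}[History lifting]\label{lem:lift}
Let $\{s^t\}$ be a bounded admissible sequence indexed by all integers $t<n$. Then the signals
\[
\hat s^k=\theta^{-k}\big(\theta^{j/2}s^{k-j}\big)_{j\ge0},\qquad k<n,
\]
form an admissible set over $\ell^2(\HH)$.
\end{lemma}

\begin{proof}
Fix $\B$ and take $\varphi,\psi$ from Lemma~\ref{lem:basic}(iv). They are bounded along the sequence, because they are nonnegative and $\varphi(s)+\psi(s)=\B(s,s)$. Put
\[
\Phi_k=\sum_{t\le k}\theta^{-t}\varphi(s^t),\qquad\Psi_k=\sum_{t\le k}\theta^{-t}\psi(s^t).
\]
Then
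\[
\B(\hat s^k,\hat s^l)=\theta^{-k-l}\sum_{j\ge0}\theta^j\,\B(s^{k-j},s^{l-j})\le\theta^{-l}\Psi_k+\theta^{-k}\Phi_l ,
\]
with equality for $k=l$. This remains true for the zero signal if we give it the index $k=-\infty$, at which $\theta^{-k}=\Phi_k=\Psi_k=0$. For a cycle of indices $k_j$, the sum \eqref{eq:cyc} is therefore at least
\[
\sum_j\big(\theta^{-k_j}-\theta^{-k_{j+1}}\big)\Psi_{k_j}+\sum_j\theta^{-k_j}\big(\Phi_{k_j}-\Phi_{k_{j+1}}\big).
\]
The three sequences $\theta^{-k}$, $\Phi_k$ and $\Psi_k$ are nondecreasing in $k$. Both sums are thus nonnegative by the rearrangement inequality.
\end{proof}

\begin{proposition}[Fading memory]\label{prop:fade}
Let $\{x^t\}_{t\le n}$ be any bounded sequence in $\HH^d$, and let $\zeta=\RR_\mu u$. Define
\[
e^t=x^{t+1}-\beta u-\theta\T x^t,\qquad
Z_k^2=\sum_{j\ge0}\theta^j\|x^{k-j}-\zeta\|^2,\qquad
E_k^2=\sum_{j\ge0}\theta^j\|e^{k-j}\|^2 .
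\]
\begin{itemize}
\item[(i)] For every $l<n$,
\[
Z_n\le K\Big(\theta^{n-l}Z_l+(n-l)^p\sum_{k=l}^{n-1}\theta^{n-1-k}E_k\Big).
\]
\item[(ii)] Suppose that $p=0$ and that
\begin{equation}\label{eq:defect}
\|x^{t+1}-\T x^t-\mu(u-x^{t+1})\|\le\eta\,\theta^{-(n-1-t)/4}\qquad\text{for all }t<n.
\end{equation}
Then $\|x^n-\zeta\|\le6K^2\eta/\mu$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\xi^t=x^t-\zeta$ and $s^t=s(x^t)-s(\zeta)$. The sequence $\{s^t\}$ is bounded and admissible, and $\xi^{t+1}=\theta\LL s^t+e^t$.

\textit{Statement (i)}. By Lemma~\ref{lem:lift}, the signals $\hat s^k$ and the states $\hat x^k=\theta^{-k}(\theta^{j/2}\xi^{k-j})_{j\ge0}$ form an admissible run. Its errors are
\[
\hat x^{k+1}-\LL\hat s^k=\theta^{-k-1}\big(\theta^{j/2}e^{k-j}\big)_{j\ge0}.
\]
The states have norm $\theta^{-k}Z_k$ and the errors have norm $\theta^{-k-1}E_k$. Apply \eqref{eq:stab} between times $l$ and $n$.

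\textit{Statement (ii)}. The vector in \eqref{eq:defect} equals $e^t/\theta$. So $\|e^t\|\le\eta'\theta^{-(n-1-t)/4}$ with $\eta'=\theta\eta$. Since $1-\theta^a\ge a\beta$ for $0<a\le1$, we have
\[
E_k\le\eta'\sqrt{2/\beta}\;\theta^{-(n-1-k)/4}.
\]
Letting $l\to-\infty$ in (i) gives $Z_n\le\frac{4\sqrt2}{3}K\eta'\beta^{-3/2}$.

We next turn this into a bound on the last point. Since $\xi^{k+1}-\LL s^k=(e^k-\beta\xi^{k+1})/\theta$, inequality \eqref{eq:stab} gives, for every $t\le n$,
\[
\|\xi^n\|\le K\Big(\|\xi^t\|+\theta^{-1}\sum_{k=t}^{n-1}\big(\|e^k\|+\beta\|\xi^{k+1}\|\big)\Big).
\]
Average over $t\le n$ with the weights $\beta\theta^{n-t}$ and apply the Cauchy--Schwarz inequality:
\[
\|\xi^n\|\le K\Big(2\beta\sum_{j\ge0}\theta^j\|\xi^{n-j}\|+\sum_{k<n}\theta^{n-1-k}\|e^k\|\Big)
\le K\Big(2\sqrt\beta\,Z_n+\frac{4\eta'}{3\beta}\Big)\le\frac{6K^2\eta'}{\beta}.
\]
Finally, $\eta'/\beta=\eta/\mu$.
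\end{proof}

\subsection{Convergence rate}

Assume from now on that $\Fix\T\ne\varnothing$. Let $x^*\in\Fix\T$ and $D=\|x^0-x^*\|$.

\begin{theorem}[Constant anchoring]\label{thm:log}
Suppose that the method is $(K,p)$-stable and that $0<\beta\le1/2$. Then \eqref{eq:const} satisfies
\[
\|x^N-\T x^N\|\le\Big(4K\beta+4K^3(N+1)^{p+1}(1-\beta)^{N/2}\Big)D .
\]
In particular, for any fixed $c\ge2p+4$, the choice $\beta=c\log(N+1)/N$ gives the residual $\mathcal{O}(D\log N/N)$.
\end{theorem}

\begin{proof}
Let $\zeta=\RR_\mu x^0$. By Lemma~\ref{lem:res}, $\|x^0-\zeta\|\le2KD$, and hence $\|\zeta-\T\zeta\|\le4K\beta D$. Extend the sequence by setting $x^t=\zeta$ for $t<0$. With $u=x^0$, the only nonzero error in Proposition~\ref{prop:fade} is $e^{-1}=x^0-\zeta$. Thus $Z_{-1}=0$, and $E_k=\theta^{(k+1)/2}\|x^0-\zeta\|$ for $k\ge-1$. Part (i) of that proposition gives
\[
\|x^N-\zeta\|\le Z_N\le K(N+1)^{p+1}\theta^{N/2}\|x^0-\zeta\| .
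\]
The claim follows because $I-\T$ is $2K$-Lipschitz.
\end{proof}

\begin{theorem}[Optimal rate]\label{thm:opt}
Suppose that the method is $(K,0)$-stable. Run Algorithm~\ref{alg} with $\ell\ge12\log_2(6K)$, and put $\Delta=D+6K^2\delta$. Then, for all $J\ge-1$,
\begin{equation}\label{eq:phase}
\|\bar x^J-x^*\|\le3K\Delta,\qquad\|\bar x^J-\T\bar x^J\|\le6K\,2^{-J}\Delta .
\end{equation}
Consequently, after any number $N\ge1$ of inexact evaluations of $\T$, the latest output $\bar x$ satisfies
\begin{equation}\label{eq:rate}
\|\bar x-\T\bar x\|\le\frac{96K\ell\,(D+6K^2\delta)}{N}.
\end{equation}
Before the first phase ends, $\bar x$ is understood to be $x^0$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:phase} by induction. The case $J=-1$ follows from Lemma~\ref{lem:res}. Consider phase $J$ and list its iterates as $x^t$. For the analysis, replace everything before this phase by the constant sequence $\bar x^{J-1}$, extending infinitely into the past. Let $u_i$ be the anchor of stage $i$, let $w_i$ be its last iterate, and put $\zeta_i=\RR_{\mu_i}u_i$.

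\textit{Step 1: accuracy of the stages}. Let $M_i=12K\Delta(21K^2)^i$. We claim that, at the time $t_i$ when stage $i$ begins,
\begin{equation}\label{eq:inv}
\begin{gathered}
\|u_i-x^*\|\le M_i,\qquad\|x^t-x^*\|\le M_i\quad(t\le t_i),\\
\|x^{t+1}-\T x^t\|\le\mu_iM_i\quad(t<t_i).
\end{gathered}
\end{equation}
For $i=0$ this follows from \eqref{eq:phase} at $J-1$.

Assume \eqref{eq:inv} for $i$, and take $u=u_i$ and $\mu=\mu_i$ in \eqref{eq:defect}. Its left-hand side is at most $3\mu_iM_i$ for $t<t_i$, and at most $\varepsilon_i$ during the stage. Proposition~\ref{prop:fade}(ii) shows that, $n$ steps into the stage,
\begin{equation}\label{eq:stage}
\|x^{t_i+n}-\zeta_i\|\le6K^2\max\big\{\varepsilon_i/\mu_i,\ 3M_i(1+\mu_i)^{-n/4}\big\}.
\end{equation}
Here $\varepsilon_i/\mu_i\le\delta\le M_i$, and $\|\zeta_i-x^*\|\le KM_i$ by Lemma~\ref{lem:res}. All iterates of the stage therefore lie within $19K^2M_i$ of $x^*$. They also satisfy
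\[
\|x^{t+1}-\T x^t\|\le\varepsilon_i+\mu_i\|u_i-x^{t+1}\|\le21K^2\mu_iM_i .
\]
This proves \eqref{eq:inv} for $i+1$.

At the end of the stage, $n=\ell(i+1)/\mu_i$. Since $(1+\mu_i)^{1/\mu_i}\ge2$, we get
\[
18K^2M_i(1+\mu_i)^{-n/4}\le216K^3(21K^2)^i(6K)^{-3(i+1)}\Delta\le8^{-i}\Delta .
\]
Using $(i+1)^2\le4^i$ in \eqref{eq:stage}, we conclude that
\begin{equation}\label{eq:di}
d_i:=\|w_i-\zeta_i\|\le2^{-i}(i+1)^{-2}\Delta .
\end{equation}

\textit{Step 2: the residual}. Put $r_i=\zeta_i-\T\zeta_i=\mu_i(u_i-\zeta_i)$. For $i<J$ let $u'=(u_i+\zeta_i)/2$. Then $r_i=\mu_{i+1}(u'-\zeta_i)$, that is, $\zeta_i=\RR_{\mu_{i+1}}u'$. Since $\|u_{i+1}-u'\|=d_i/2$, Lemma~\ref{lem:res} gives
\[
\|\zeta_{i+1}-\zeta_i\|\le Kd_i/2,\qquad\|r_{i+1}-r_i\|\le(1+K)\mu_id_i .
\]
Moreover, $\|\zeta_0-x^*\|\le KD$ and $\|r_0\|\le(1+K)2^{-J}D$. As $\bar x^J=w_J$ and $\mu_J=1$, it follows that
\[
\|\bar x^J-x^*\|\le KD+K\sum_{i=0}^Jd_i,\qquad
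\|\bar x^J-\T\bar x^J\|\le(1+K)\Big(2^{-J}D+\sum_{i=0}^J\mu_id_i\Big).
\]
Now \eqref{eq:di} and $\sum_i(i+1)^{-2}<2$ give \eqref{eq:phase}.

Phase $J$ uses at most $4\ell2^J$ evaluations. If $\bar x^J$ is the latest output after $N$ evaluations, then $N<16\ell2^J$. This proves \eqref{eq:rate}.
\end{proof}

Combining the two theorems with Proposition~\ref{prop:stab} gives the main result.

\begin{corollary}[Every convergent frugal splitting can be accelerated]\label{cor:main}
Consider a consistent frugal splitting for \eqref{eq:problem}.
\begin{itemize}
\item[(i)] Suppose that its iterates are bounded for every solvable problem, in every Hilbert space and from every starting point. This holds, in particular, if they always converge weakly. Then there are $c$ and $C$ such that, for all large $N$, scheme \eqref{eq:const} with $\beta=c\log(N+1)/N$ satisfies
\[
\|x^N-\T x^N\|\le C\,\frac{\log N}{N}\operatorname{dist}(x^0,\Fix\T).
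\]
\item[(ii)] Suppose that the iterates also remain bounded under summable errors in evaluating $\T$. Then there are $\ell$ and $C$ such that the latest output of Algorithm~\ref{alg} after $N$ evaluations satisfies
\[
\|\bar x-\T\bar x\|\le\frac CN\big(\operatorname{dist}(x^0,\Fix\T)+\delta\big).
\]
\end{itemize}
All constants depend only on the splitting.
\end{corollary}

The order $1/N$ in \eqref{eq:rate} cannot be improved in general. Every nonexpansive map is an instance of the $(1,0)$-stable method $\T=2F-I$, and for that class deterministic algorithms have worst-case residual $\Omega(D/N)$ \cite{PR}.

The next example shows that it is not enough to assume stability for the given map alone. It is a chain construction of the kind used in \cite{CDHS}.

\begin{example}[Fej\'er monotonicity does not suffice]\label{ex:single}
Let $\chi(t)$ be the projection of $2t$ onto $[0,1]$, and let $\pi(t)$ be the projection of $t$ onto $[-1,1]$. On $\R^{N+1}$ define $\T=I-R$ by
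\[
(Rx)_i=\chi(x_{i-1})\,\pi(x_i-1),\qquad x_0:=1 .
\]
The map $\T$ is $4$-Lipschitz, and its only fixed point is $x^*=(1,\dots,1)$. We have $\ip{Rx}{x-x^*}\ge\|Rx\|^2$, so
\[
\|\T x-x^*\|^2\le\|x-x^*\|^2-\|x-\T x\|^2 .
\]
Thus the iteration converges, even under summable errors.

Now take any algorithm that starts at $0$ and stays in the span of the values it has computed. Each evaluation activates at most one new coordinate, so $x_{N+1}=0$ after $N$ evaluations. At the first index $i$ with $x_i<1/2$ we have $|(Rx)_i|\ge1/2$. Hence $\|x-\T x\|\ge D/(2\sqrt{N+1})$.
\end{example}

We close with two remarks on Theorem~\ref{thm:opt}. First, the algorithm needs only an upper bound on $\log K$, and its tolerance at the $k$th evaluation is at least of order $\delta/(k\log^2k)$. Second, suppose that $\operatorname{dist}(x,\Fix\T)\le\gamma\|x-\T x\|$ for all $x$. Then the exact algorithm halves the distance to $\Fix\T$ within $\lceil192K\ell\gamma\rceil$ evaluations, so restarting gives linear convergence with complexity linear in $\gamma$.

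\section{Applications}\label{sec:app}

\subsection{Inexact accelerated ADMM with a large dual step length}

Consider
\begin{equation}\label{eq:P}
\min\{f(y)+g(z)\mid Ay+Bz=c\},
\end{equation}
where $f$ and $g$ are closed proper convex functions on Euclidean spaces. For $w=(y,z,\lambda)$ let
\[
\mathcal{K}(w)=\big(\partial f(y)+A^*\lambda,\ \partial g(z)+B^*\lambda,\ c-Ay-Bz\big),
\]
and assume that $0\in\mathcal{K}(w^*)$ for some $w^*$. Fix $\sigma>0$ and $T_y,T_z\succeq0$ with $M_y:=T_y+A^*A\succ0$ and $M_z:=T_z+B^*B\succ0$. One step $w^+=\T w$ of the proximal ADMM \cite{FPST} is
\begin{equation}\label{eq:admm}
\begin{aligned}
y^+&=\argmin_{y'}\ f(y')+\ip{\lambda}{Ay'}+\tfrac\sigma2\|Ay'+Bz-c\|^2+\tfrac\sigma2\|y'-y\|_{T_y}^2,\\
z^+&=\argmin_{z'}\ g(z')+\ip{\lambda}{Bz'}+\tfrac\sigma2\|Ay^++Bz'-c\|^2+\tfrac\sigma2\|z'-z\|_{T_z}^2,\\
\lambda^+&=\lambda+\tau\sigma(Ay^++Bz^+-c).
\end{aligned}
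\end{equation}
The fixed points of $\T$ are the KKT points. We first show that this method is not a preconditioned PPA when $\tau>1$.

\begin{example}[Failure of nonexpansiveness]\label{ex:admm}
Let $\tau>1$. On $\R$, take $A=1$, $B=-1$, $c=0$, $\sigma=1$ and $T_y=T_z=0$. The old value of $y$ is not used, so $\T$ acts on $(z,\lambda)$ by
\[
y^+=\prox_f(z-\lambda),\qquad z^+=\prox_g(y^++\lambda),\qquad\lambda^+=\lambda+\tau(y^+-z^+).
\]
Suppose first that both proximal mappings are $t\mapsto t/2$. Then $\T$ is linear, with characteristic polynomial $(\nu-\frac14)(\nu-1+\frac{3\tau}4)-\frac\tau{16}$. This has a root $\nu\in(\frac14,\frac12)$, with eigenvector $(1,4\nu-1)$. Along the orbit of this vector, the two mappings are evaluated at $(2-4\nu)\nu^k$ and $2\nu^{k+1}$.

Every nondecreasing $1$-Lipschitz function on $\R$ is a proximal mapping. We may therefore keep the values at these points and at $0$, while changing the slopes near the $k$th points to $(0,1)$ for even $k$ and $(1,0)$ for odd $k$. The orbit is unchanged, and the Jacobians of $\T$ along it alternate between
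\[
G_0=\begin{pmatrix}0&1\\0&1-\tau\end{pmatrix},\qquad
G_1=\begin{pmatrix}0&0\\\tau&1-\tau\end{pmatrix}.
\]
The vector $(0,1)$ is an eigenvector of $G_1G_0$ with eigenvalue $1+\tau(\tau-1)>1$. So the Lipschitz constant of $\T^{2k}$ is at least $(1+\tau(\tau-1))^k$, which is $2^k$ at the golden ratio. Any seminorm in which $\T$ is nonexpansive must vanish at $(0,1)$ and at its image $(1,1-\tau)$ under $G_0$. It is therefore zero.
\end{example}

\begin{proposition}[Stability of the ADMM]\label{prop:admm}
For $0<\tau\le(1+\sqrt5)/2$, scheme \eqref{eq:admm} is an instance of a $(K,0)$-stable frugal method. The constant $K$ does not depend on $f$, $g$ or $c$.
\end{proposition}

\begin{proof}
After dividing $f$, $g$ and $\lambda$ by $\sigma$, we may assume that $\sigma=1$. Then \eqref{eq:admm} uses two oracles of type (R), namely the proximal mappings of $f\circ M_y^{-1/2}$ and $g\circ M_z^{-1/2}$. Up to offsets,
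\[
\begin{aligned}
a_1&=M_y^{-1/2}\big(T_yy-A^*(Bz+\lambda)\big),& b_1&=M_y^{1/2}y^+,\\
a_2&=M_z^{-1/2}\big(T_zz-B^*(Ay^++\lambda)\big),& b_2&=M_z^{1/2}z^+.
\end{aligned}
\]
We follow the classical argument \cite{FG,FPST}. Let $q_i(s)=\ip{a_i-b_i}{b_i}$. For an error-free run with states $w^k=(y^k,z^k,\lambda^k)$, put
\[
\pi^k=Ay^k+Bz^k,\qquad h^k=z^k-z^{k-1},\qquad
W_k=\tau^{-1}\|\lambda^k\|^2+\|y^k\|_{T_y}^2+\|z^k\|_{M_z}^2 .
\]
Expanding, and using $\lambda^{k+1}-\lambda^k=\tau\pi^{k+1}$, we obtain for $k\ge1$
\[
\begin{aligned}
2q_1(s^k)+2q_2(s^k)&=W_k-W_{k+1}-(2-\tau)\|\pi^{k+1}\|^2-\|y^{k+1}-y^k\|_{T_y}^2\\
&\qquad-\|h^{k+1}\|_{M_z}^2+2\ip{Bh^{k+1}}{\pi^{k+1}},\\
q_2(s^k-s^{k-1})&=\ip{(1-\tau)\pi^k-\pi^{k+1}}{Bh^{k+1}}-\ip{T_z(h^{k+1}-h^k)}{h^{k+1}} .
\end{aligned}
\]
Define
\[
V_k=W_k+(1-\tau)^2\|\pi^k\|^2+\|h^k\|_{T_z}^2,\qquad
Q_k=2q_1(s^k)+2q_2(s^k)+2q_2(s^k-s^{k-1}).
\]
The bound on $\tau$ is equivalent to $(1-\tau)^2\le2-\tau$. With Young's inequality, this gives the first of the following inequalities:
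\begin{equation}\label{eq:V}
V_{k+1}+Q_k\le V_k,\qquad\|w^{k+1}\|^2\lesssim V_k+V_{k+1}.
\end{equation}
The second follows from $M_y,M_z\succ0$ and $Ay^{k+1}=(\lambda^{k+1}-\lambda^k)/\tau-Bz^{k+1}$. Neither inequality uses admissibility, and $Q_k$ is valid. So Lemma~\ref{lem:lyap} applies to segments of length two, with $V$ a multiple of $V_1$.
\end{proof}

Theorem~\ref{thm:opt} thus accelerates \eqref{eq:admm}. Since $Q_k$ involves only consecutive signals, a lifting by differences also handles the classical weights, with no re-anchoring. For fixed $r\ge2$ and $\beta_k=1/(k+r)$, consider
\begin{equation}\label{eq:hadmm}
\|\tilde w^{k+1}-\T w^k\|\le\varepsilon_k,\qquad
w^{k+1}=\beta_kw^0+(1-\beta_k)\tilde w^{k+1}.
\end{equation}

\begin{theorem}[Classical weights]\label{thm:admm}
Let $0<\tau\le(1+\sqrt5)/2$. There is a constant $C$, depending only on $A,B,T_y,T_z,\sigma,\tau$ and $r$, such that \eqref{eq:hadmm} satisfies
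\[
\|w^k-\T w^k\|\le\frac{C}{k+r-1}\Big(\|w^0-w^*\|+\sum_{i<k}(i+r-1)\varepsilon_i\Big),\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
In this proof, implied constants may also depend on $r$. Fix $N\ge1$ and put
\[
t_k=k+r-1,\qquad s^k=s(w^k)-s(w^*),\qquad\eta=\|w^0-w^*\|+\sum_{k<N}t_k\varepsilon_k .
\]
Let $S^k=t_ks^k$ for $k\ge0$ and $S^k=0$ for $k<0$. The errors $g^k=\PP S^{k+1}-\LL S^k$ vanish for $k<-1$, while
\[
g^{-1}=t_0(w^0-w^*),\qquad g^k=w^0-w^*+t_k(\tilde w^{k+1}-\T w^k)\quad(k\ge0).
\]
Hence $\sum_{k<N}\|g^k-g^{k-j}\|\lesssim j\eta$ for $j\ge1$. Define a run over $\ell^2$ by
\[
X^k=\big(2^{-j/2}(S^k-S^{k-j})\big)_{j\ge1}.
\]
It vanishes for $k<0$, and the norms of its errors before time $N$ have sum $\lesssim\eta$.

Let $M=\max_{k\le N}\|\PP X^k\|$. The oracle outputs in $X^k$ can be read from $\LL X^k$, so $\|X^k\|\lesssim M+\eta$ for $k<N$. Apply \eqref{eq:V} and Lemma~\ref{lem:pert} to the run $X$, and sum over $k$. With $Q_k$ evaluated on $X$, we get
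\begin{equation}\label{eq:M}
M^2\lesssim(M+\eta)\eta+\max_{n<N}\Big(-\sum_{k\le n}Q_k\Big).
\end{equation}

It remains to bound the last sum from below. For $q\in\{q_1,q_2\}$ let
\[
\Sigma_j(n)=\sum_{k\le n}q(S^k-S^{k-j}),\qquad j\ge0 .
\]
Then $\sum_{k\le n}q(X^k)=\sum_{j\ge1}2^{-j}\Sigma_j(n)$. Every quadratic form satisfies
\[
q(a-b-c+d)=q(a-b)+q(c-d)+q(a-c)+q(b-d)-q(a-d)-q(b-c).
\]
Taking $(a,b,c,d)=(S^k,S^{k-j},S^{k-1},S^{k-1-j})$ and summing gives
\[
\sum_{k\le n}\big(q(X^k)+q(X^k-X^{k-1})\big)
=2\Sigma_1(n)+\sum_{j\ge1}2^{-j}\Big(\Sigma_1(n-j)+\tfrac12\Sigma_j(n-1)\Big).
\]
Thus $\sum_{k\le n}Q_k$ is a nonnegative combination of the $\Sigma_j$, in which lag $j$ has total weight $\lesssim2^{-j}$.

The sequence $\{s^k\}$ is admissible. So $q(S^k)\ge0$, and for $k\ge j$,
\[
\begin{aligned}
q(S^k-S^{k-j})&=t_kt_{k-j}\,q(s^k-s^{k-j})+j\big(t_kq(s^k)-t_{k-j}q(s^{k-j})\big)\\
&\ge j\big(t_kq(s^k)-t_{k-j}q(s^{k-j})\big).
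\end{aligned}
\]
Telescoping yields
\[
\Sigma_j(n)\ge-j\sum_{0\le k\le\min\{j-1,n\}}t_k\,q(s^k).
\]
We have two bounds on $\|s^k\|\lesssim\|w^k-w^*\|$ for $k\le N$. Since $\T$ is $K$-Lipschitz, $\|w^k-w^*\|\le K^k\eta$. Since $t_k(w^k-w^*)=\sum_{i=0}^k\PP(S^i-S^{i-1})$, we also have $\|w^k-w^*\|\le\sqrt2M$. Hence \eqref{eq:M} becomes
\[
M^2\lesssim(M+\eta)\eta+\sum_{j\ge1}2^{-j}j^3\min\{M^2,\,K^{2j}\eta^2\}.
\]
For a sufficiently large constant $j_0$, the terms with $j>j_0$ can be absorbed into the left-hand side. The remaining terms are $\lesssim\eta^2$. Therefore $M\lesssim\eta$.

Finally, take $N=k+1$. We may make step $k$ exact, because $w^k$ does not depend on it. Then
\[
t_k(w^k-\T w^k)=g^k-\PP(S^{k+1}-S^k)
\]
has norm $\lesssim\eta$, which is the claim.
\end{proof}

As in \cite{YLHLT}, the tolerance can be checked through the subproblems. Suppose that $\tilde y^{k+1}$ and $\tilde z^{k+1}$ are computed in turn, and that $d_y^k$ and $d_z^k$ are subgradients of the respective objectives in \eqref{eq:admm} at these points. The second subproblem and the multiplier update use the computed points.

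\begin{corollary}[KKT residual rate]
Let $0<\tau\le(1+\sqrt5)/2$. If $\sum_k(k+r-1)(\|d_y^k\|+\|d_z^k\|)<\infty$, then
\[
\operatorname{dist}\big(0,\mathcal{K}(\tilde w^{k+1})\big)=\mathcal{O}(1/k).
\]
\end{corollary}

\begin{proof}
Put $\delta_k=\|d_y^k\|+\|d_z^k\|$, so that $\delta_k=o(1/k)$. Both subproblems are strongly convex, and their minimizers depend Lipschitz continuously on their linear terms. Hence $\|\tilde w^{k+1}-\T w^k\|\lesssim\delta_k$, and Theorem~\ref{thm:admm} gives $\|\tilde w^{k+1}-w^k\|=\mathcal{O}(1/k)$.

We now drop the indices. The constraint residual is $\pi=A\tilde y+B\tilde z-c=(\tilde\lambda-\lambda)/(\tau\sigma)$, and
\[
\begin{aligned}
d_y+\sigma A^*\big((\tau-1)\pi+B(\tilde z-z)\big)-\sigma T_y(\tilde y-y)&\in\partial f(\tilde y)+A^*\tilde\lambda,\\
d_z+\sigma(\tau-1)B^*\pi-\sigma T_z(\tilde z-z)&\in\partial g(\tilde z)+B^*\tilde\lambda .
\end{aligned}
\]
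All three vectors are $\mathcal{O}(1/k)$.
\end{proof}

\subsection{Inexact accelerated forward-reflected-backward splitting}

We illustrate oracles of type (M) with the method of Malitsky and Tam \cite{MTfrb}. It solves $0\in\A y+Fy$, where $F$ is monotone and, after scaling, $1$-Lipschitz. For $0<\gamma<1/2$ it is the frugal method
\begin{equation}\label{eq:frb}
\T(y,v)=\big((I+\gamma\A)^{-1}(y-2\gamma Fy+v),\ \gamma Fy\big).
\end{equation}
Accelerated single-call methods for this problem are known \cite{CZ}. The point here is that the original convergence proof already suffices.

\begin{corollary}
Method \eqref{eq:frb} is $(K,0)$-stable, with $K$ depending only on $\gamma$. Hence Algorithm~\ref{alg} applied to it satisfies \eqref{eq:rate} on every solvable problem.
\end{corollary}

\begin{proof}
Take an error-free run with states $(y^k,v^k)$ and forward outputs $F^k$. Put $h^k=y^k-y^{k-1}$ and $G^k=F^k-F^{k-1}$, and let $q$ be the form $\ip{a-b}{b}$ of the resolvent. The Lyapunov function of \cite{MTfrb} is
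\[
V_k=\|y^k\|^2-2\gamma\ip{G^k}{y^k}+\tfrac12\|h^k\|^2 .
\]
Expansion gives
\[
\begin{aligned}
&V_2+2q(s^1)+2\gamma\ip{F^2}{y^2}+\gamma\big(\|h^1\|^2-\|G^1\|^2\big)\\
&\qquad=V_1-\big(\tfrac12-\gamma\big)\big(\|h^1\|^2+\|h^2\|^2\big)-\gamma\|G^1+h^2\|^2\le V_1 ,
\end{aligned}
\]
and the three terms added to $V_2$ are valid.

Next, $V_1-\frac14(\|h^1\|^2-\|G^1\|^2)$ is positive definite in $(y^1,h^1,G^1)$. The resolvent input at step one is $a=y^1-\gamma F^1-\gamma G^1$, its output is $b=y^2$, and $v^2=\gamma F^1$. The forms $\|a\|^2-\|b\|^2$ and $\|y^1\|^2-\|F^1\|^2$ are valid. Combining these facts gives a valid $Q'$ with $\|(y^2,v^2)\|^2+Q'\le\kappa V_1$. Lemma~\ref{lem:lyap} now applies.
\end{proof}

\section{Conclusions}\label{sec:con}

For consistent frugal splittings, boundedness on the whole problem class is enough for acceleration by anchoring. It gives the residual rate $\mathcal{O}(\log N/N)$, and tolerance of summable errors gives the optimal rate $\mathcal{O}(1/N)$. For the ADMM with dual step length up to the golden ratio, the classical Halpern weights attain an $\mathcal{O}(1/k)$ KKT residual.

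Our results concern residuals; we have not proved that the accelerated iterates converge to a single solution. We do not know whether the logarithm in Corollary~\ref{cor:main}(i) can be removed, or whether the weights $1/(k+r)$ work for every stable method. Methods such as the extragradient method, whose convergence relies on evaluating the same operator twice in one iteration, are not covered.

\end{document}
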